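# Converse Barrier Theorems for Input-to-State Safety, with Exact Disturbance Margins for Bounded Unsafe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romdlony and Jayawardhana proved that a barrier function, together with input-to-state stability (ISS), implies input-to-state safety (ISSf). We remove the ISS assumption and prove the converse. We work with forward complete, locally Lipschitz, input-affine systems and with the uniform version of ISSf that their theorem delivers. For any unsafe set, ISSf is equivalent to the existence of a barrier function in implication form. If the unsafe set is bounded, their dissipation inequality is also necessary, and it is exact. A continuous state-dependent disturbance bound, vanishing precisely on the closure of the unsafe set, guarantees a safe exit from a compact neighborhood of that set if and only if one smooth barrier function certifies it. The exponential rate of this function can be prescribed.

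## 1 Introduction

A controller that keeps a vehicle or a robot away from an obstacle has to do so under disturbances. Its designer needs to know how large a disturbance can be tolerated, and this amount usually shrinks as the state approaches the obstacle. Barrier functions [2,3] are the standard way to certify safety without computing trajectories.

Romdlony and Jayawardhana [1] described the tolerance through the input-to-state safety (ISSf) inequality

$$\sigma(|x(t)|_{\mathcal D})\ \ge\ \min\{\mu(|x_0|_{\mathcal D},t),\delta\}-\phi(\|u(t)\|),\tag{1}$$

where $|x|_{\mathcal D}$ is the distance to the unsafe set $\mathcal D$. Their main result derives (1) from a dissipation inequality for a barrier function, assuming that the system is input-to-state stable (ISS). For ISS, the corresponding Lyapunov condition is also necessary [4]. This raises two questions. Is the barrier condition necessary? How much of the true disturbance tolerance can it certify?

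Most later work follows Kolathaya and Ames [5], whose ISSf notion bounds how far the state can move *outside* a safe set; see, for example, [6,7]. For that notion and compact safe sets, Lyu et al. [8] proved a qualitative converse theorem. Inequality (1) instead requires the state to stay safe and to move away from $\mathcal D$. The converse theorems of [9,10] concern robust safety under one perturbation bound, and those of [11] concern Chetaev functions for a repelling equilibrium.

The closest quantitative work is by Grüne [12], who constructed ISS Lyapunov functions in implication form that preserve gain and decay rate. For bounded $\mathcal D$, time reversal relates our problem to his and to the classical converse theorems [13,14]. Those results do not give a dissipation inequality that preserves the true gain.

In this paper we answer both questions for forward complete, locally Lipschitz, input-affine systems, with ISSf as in Definition 1 below.

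* A weaker barrier condition gives a stronger estimate than in [1], for any unsafe set and without ISS (Proposition 1).
* This condition is necessary for ISSf. Near $\mathcal D$, every valid estimate of that form is recovered with the same gain and an arbitrarily small loss in rate and overshoot (Proposition 2). If $\partial\mathcal D$ is bounded, the same holds for the dissipation form (Proposition 3).
* If $\partial\mathcal D$ is bounded, the inequality $\dot h\ge\lambda h-\gamma(\|u\|)$ is exact, for any prescribed $\lambda>0$. Given continuous requirements on disturbance amplitude and clearance during the escape from $\mathcal D$, one smooth $h$ certifies them for all initial states if and only if they are true (Proposition 4). This is our main result.

Section 2 fixes the setting and recalls the results we use. Section 3 contains the statements and proofs, and Section 4 gives two examples.

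## 2 Preliminaries

**Notation.** We consider the system

$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x(0)=x_0\in\mathbb R^n,\tag{2}$$

with $f,g$ locally Lipschitz. Inputs are measurable and locally essentially bounded, with values in a closed convex set $\mathcal U\subset\mathbb R^m$ containing $0$. As in [1], solutions are assumed to exist for all $t\ge0$. The *truncation* of $v\in\mathcal U$ at level $r$ is its radial projection onto $\{\|v\|\le r\}$, and it belongs to $\mathcal U$. We write $s_+=\max\{s,0\}$, and smooth means $C^\infty$.

The distance from $\xi$ to a set $C$ is $|\xi|_C$. The unsafe set $\mathcal D$ is any nonempty set with $\overline{\mathcal D}\ne\mathbb R^n$, and $d(\xi):=|\xi|_{\mathcal D}$. The symbol $\mathcal X$ always denotes a closed set containing $\{d\le\kappa\}$ for some $\kappa>0$, and $\mathcal X^+:=\mathcal X\setminus\overline{\mathcal D}$. One can choose $\mathcal X^+$ bounded whenever $\partial\mathcal D$ is bounded. This covers bounded obstacles and bounded safe sets.

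The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. We write $\mu\in\mathcal{KK}_\infty$ if $\mu$ is continuous, $\mu(\cdot,t)\in\mathcal K$ for each $t\ge0$, and $\mu(s,\cdot)$ is strictly increasing and unbounded for each $s>0$.

The result we improve is the following.

**Theorem 1** ([1, Proposition 1]). *Let $\mathcal D$ be open and bounded. Suppose that $B\in C^1(\mathbb R^n)$ and $\alpha_1,\dots,\alpha_4\in\mathcal K_\infty$ satisfy*

$$-\alpha_1(d(\xi))\le B(\xi)\le-\alpha_2(d(\xi)),\qquad \xi\notin\mathcal D,\tag{3}$$

$$\nabla B(\xi)F(\xi,v)\le-\alpha_3(d(\xi))+\alpha_4(\|v\|),\qquad \xi\in\mathcal X\setminus\mathcal D,\ v\in\mathcal U.\tag{4}$$

*If (2) is also ISS, then it is ISSf.*

We need one consequence of forward completeness.

**Theorem 2** ([13, Proposition 5.1]). *For a forward complete system (2), the states reachable in a bounded time from a compact set, with inputs taking values in a fixed compact set, form a bounded set.*

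We also need a version of the standard smoothing argument; compare [13, Appendix B] and [15].

**Lemma 1.** *Let $N\subset\mathbb R^n$ be open and $w:N\to\mathbb R$ locally Lipschitz. Let $\Theta:N\times\mathbb R\times\mathbb R^n\to\mathbb R$ be continuous and concave in its last argument, with $\Theta(\xi,w,\nabla w)\ge0$ almost everywhere. For every continuous $\eta:N\to(0,\infty)$ there is a smooth $\tilde w$ with $|\tilde w-w|\le\eta$ and $\Theta(\xi,\tilde w,\nabla\tilde w)\ge-\eta$ on $N$.*

*Proof.* Take a locally finite smooth partition of unity $\{\psi_i\}$ with compact supports $K_i\subset N$. Let $w_i$ be a mollification of $w$ near $K_i$. Its gradient is an average of nearby gradients of $w$. For a small mollification radius, Jensen's inequality and uniform continuity give $\Theta(\xi,w,\nabla w_i)\ge-\eta/2$ on $K_i$.

Put $\tilde w=\sum\psi_iw_i$ and $p=\sum\psi_i\nabla w_i$. By concavity, $\Theta(\xi,w,p)\ge-\eta/2$. Moreover,

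$$\tilde w-w=\sum\psi_i(w_i-w),\qquad \nabla\tilde w-p=\sum(w_i-w)\nabla\psi_i .$$

On each $K_j$, $p$ is bounded independently of the small radii. Each $K_i$ meets only finitely many $K_j$, so the radii can be chosen to make both differences smaller than a prescribed positive constant on each $K_j$. Uniform continuity of $\Theta$ on compact sets finishes the proof. ∎

## 3 Characterization of input-to-state safety

We first prove sufficiency of the barrier condition, then necessity, and finally exactness.

**Definition 1.** System (2) is *ISSf* if there are $\sigma,\phi\in\mathcal K$, $\mu\in\mathcal{KK}_\infty$ and $\delta>0$ such that (1) holds for almost all $t\ge0$ and every admissible pair $(x_0,u)$. A pair is *admissible* if the right-hand side of (1) is positive for almost all $t$.

The definition in [1] lets these functions depend on $x_0$ and does not require $\mu$ to be unbounded. However, the functions produced by Theorem 1 are independent of $x_0$, and its $\mu$ is unbounded in $t$. A converse needs such a requirement: the system $\dot x=0$ satisfies (1) with $\sigma(s)=s$ and $\mu(s,t)=(1-e^{-t}/2)s$, but cannot satisfy (4).

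It is convenient to work with the positive function $h=-B$.

**Definition 2.** Let $h$ be continuous on an open set containing $\mathcal X$, and positive and $C^1$ outside $\overline{\mathcal D}$. Suppose that

$$\alpha_2(d)\le h\le\alpha_1(d)\quad\text{on }\mathcal X.\tag{5}$$

We call $h$ a barrier function in *implication form* if

$$\|v\|\le\chi(h(\xi))\ \Longrightarrow\ \nabla h(\xi)F(\xi,v)\ge\alpha(h(\xi)),\tag{6}$$

and in *dissipation form* if

$$\nabla h(\xi)F(\xi,v)\ge\alpha(h(\xi))-\gamma(\|v\|).\tag{7}$$

These conditions are required for all $\xi\in\mathcal X^+$ and $v\in\mathcal U$, and all comparison functions are in $\mathcal K_\infty$.

Conditions (3)–(4) give (7) with $h=-B$ outside $\mathcal D$, $h=0$ on $\mathcal D$, $\alpha=\alpha_3\circ\alpha_1^{-1}$ and $\gamma=\alpha_4$. For any $\theta\in(0,1)$, condition (7) gives (6) with

$$(1-\theta)\alpha\ \text{ in place of }\alpha,\qquad \chi=\gamma^{-1}\circ(\theta\alpha).\tag{8}$$

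Given $c>0$ and $x_0\notin\overline{\mathcal D}$, let $z$ start at $z(0)=\min\{\alpha_2(d(x_0)),c\}$, follow $\dot z=\alpha(z)$ until it reaches $c$, and then stay at $c$. We consider the estimate

$$\|u(t)\|\le\chi(z(t))\ \text{ for a.e. }t\quad\Longrightarrow\quad\alpha_1(d(x(t)))\ge z(t)\ \text{ for all }t\ge0.\tag{9}$$

**Proposition 1.** *Let $h$ satisfy (5)–(6), and let $c>0$ satisfy $c\le h$ on $\partial\mathcal X$, for instance $c=\alpha_2(\kappa)$. Then (9) holds for all $x_0\notin\overline{\mathcal D}$, and (2) is ISSf. For $x_0\in\mathcal X^+$ one may also take $z(0)=\min\{h(x_0),c\}$.*

Before the proof, we compare this with Theorem 1. With the choice (8), $c=\alpha_2(\kappa)$, and the value of $\delta$ used in the proof in [1], that theorem gives

$$d(x(t))\ge\epsilon\,\alpha_1^{-1}(z(t))-\alpha_2^{-1}\big(\chi^{-1}(\|u(t)\|)\big),\qquad \epsilon\in(0,1),$$

for inputs that keep the right-hand side positive. All such inputs satisfy the premise of (9). Thus (9) removes both the factor $\epsilon$ and the subtracted term.

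*Proof.* Let $\hat h=\min\{h,c\}$ on $\mathcal X$ and $\hat h=c$ elsewhere. This function is continuous, and

$$\min\{\alpha_2(d),c\}\le\hat h\le\alpha_1(d)\quad\text{on }\mathbb R^n.$$

For the upper bound at $\xi\notin\mathcal X$, note that a shortest segment from $\xi$ to $\overline{\mathcal D}$ meets $\partial\mathcal X$. It therefore suffices to prove $\hat h(x(t))\ge z(t)$ when $0<z(0)\le\hat h(x_0)$ and $\|u\|\le\chi(z)$.

For $k\in(0,1)$, define $z_k$ like $z$, with initial value $kz(0)$ and saturation level $kc$. Let $u_k(t)$ be the truncation of $u(t)$ at level $\chi(z_k(t))$, and let $x_k$ be the corresponding solution from $x_0$.

Suppose that $\hat h(x_k)-z_k$ has a first zero $t_1>0$. On some interval $[t_0,t_1]$ we have $0<z_k\le\hat h(x_k)<c$. There $x_k\in\mathcal X^+$, $\hat h=h$, and (6) gives

$$\tfrac{d}{dt}h(x_k)\ge\alpha(h(x_k))\ge\alpha(z_k)\ge\dot z_k\quad\text{a.e.}$$

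The difference is positive at $t_0$, so it cannot vanish at $t_1$. Hence $\hat h(x_k)>z_k$ for all time. As $k\to1$, the functions $z_k,u_k,x_k$ converge to $z,u,x$ uniformly on bounded intervals. This proves (9).

For ISSf, replace $\alpha(s)$ by $\min\{\alpha(s),s\}$, and let $\mu(s,\cdot)$ solve $\dot y=\alpha(y)$ with $y(0)=\alpha_2(s)$. Then $\mu\in\mathcal{KK}_\infty$, and (9) implies (1) with $\sigma=\alpha_1$, $\phi=\chi^{-1}$ and $\delta=c$. ∎

Removing ISS matters because ISS for all initial states is incompatible with (3)–(4) when $\mathcal D$ is open and bounded. By Proposition 1, the unforced backward solution from any $\xi\in\mathcal D\setminus\{0\}$ stays in the compact set $\overline{\mathcal D}$. An ISS estimate with $\beta\in\mathcal{KL}$ would give $\|\xi\|\le\beta(\max_{\overline{\mathcal D}}\|\cdot\|,t)$ for all $t$, which is impossible. Braun and Kellett [16] identified the corresponding obstruction for control Lyapunov–barrier functions.

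We now turn to the converse.

**Proposition 2.**

*(i) If (2) is ISSf, then (9) holds for all $x_0\notin\overline{\mathcal D}$, for some $\alpha_1,\alpha_2,\alpha,\chi\in\mathcal K_\infty$ and $c>0$.*

*(ii) Suppose that (9) holds for all $x_0\notin\overline{\mathcal D}$ with any such data. Let $\kappa>0$ satisfy $\alpha_1(\kappa)<c$, and let $\epsilon\in(0,1)$. Then there is a barrier function on $\mathcal X=\{d\le\kappa\}$, smooth outside $\overline{\mathcal D}$, that satisfies (5)–(6) with the data*

$$(1+\epsilon)\alpha_1,\qquad(1-\epsilon)\alpha_2,\qquad(1-\epsilon)\alpha,\qquad\chi .$$

*In particular, (2) is ISSf if and only if it has a barrier function in implication form.*

The saturation level is not preserved: applying Proposition 1 to this barrier guarantees the level $(1-\epsilon)\alpha_2(\kappa)$. The value function below adapts Grüne's construction [12]. An exit term makes it local, and it needs neither compactness nor backward completeness.

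*Proof.* (i) Let $\beta(s)=\min\{\mu(s,0),\delta s/(1+s)\}$, and let $T(s)$ be the first time at which $\mu(s,t)\ge\delta$. Since $T$ is finite and nonincreasing on $(0,\infty)$, there is $\alpha_2\in\mathcal K_\infty$ with $\alpha_2(s)\le se^{-T(s)}$. Take $\alpha(s)=s$ and $c=1$. Then $z(t)\le d(x_0)$ for $t\le T(d(x_0))$, and therefore

$$\beta(z(t))\le\min\{\mu(d(x_0),t),\delta\}\quad\text{for all }t\ge0.$$

Choose $\chi,\alpha_1\in\mathcal K_\infty$ with $\phi\circ\chi\le\beta/2$ and $\sigma\circ\alpha_1^{-1}\le\beta/2$ on $[0,1]$. If $\|u\|\le\chi(z)$, the right-hand side of (1) is at least $\beta(z)/2>0$. The pair is then admissible, and (1) and continuity give (9).

(ii) Values of $\alpha$ above $2c$ affect neither the hypothesis nor the conclusion, so we take $\alpha$ affine there. Let $P_t(y)$ be the solution of $\dot y=-\alpha(y)$ from $y\ge0$. The maps $P_t$ form a semigroup, and each is nondecreasing, $1$-Lipschitz and unbounded. Also $P_t(y)$ decreases to $0$ as $t\to\infty$.

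Fix $\kappa_1\in(\kappa,\alpha_1^{-1}(c))$ and put $N=\{0<d<\kappa_1\}$. Let $q:\mathbb R^n\to[0,c]$ be Lipschitz, with $q=0$ on $\{d\le\kappa_1\}$ and $q=c$ on $\{\alpha_1(d)\ge c\}$. Choose $\tilde\alpha_1$, locally Lipschitz on $(0,\infty)$, with $\alpha_1\le\tilde\alpha_1\le(1+\epsilon/3)\alpha_1$, and put $\omega=\min\{\tilde\alpha_1(d),c\}$. For the solution starting at $\xi\in N$, define

$$J(\xi,u,t)=\max\Big\{P_t(\omega(x(t))),\ \max_{s\le t}P_s(q(x(s))),\ \operatorname*{ess\,sup}_{s\le t}P_s\big(\chi^{-1}(\|u(s)\|)\big)\Big\},$$

where the last entry is $0$ if $t=0$. Let $H(\xi)=\inf_{u,\,t\ge0}J(\xi,u,t)$.

*Bounds.* Taking $t=0$ gives $H\le\omega$. Put $y_0=\alpha_2(d(\xi))$. By (9) at time zero, $y_0<c$.

Suppose that $J(\xi,u,t)<y_0$. Let $t_c$ be the time at which $z$ reaches $c$, and let $t^*=\min\{t,t_c\}$. Since $P_s(z(s))=y_0$ for $s\le t_c$, we have $\|u\|\le\chi(z)$ a.e. on $[0,t^*]$. Apply (9) with the input switched off after $t^*$ to get $\alpha_1(d(x(t^*)))\ge z(t^*)$. If $t^*=t$, the first entry of $J$ is at least $y_0$. If $t^*=t_c$, the second is. This contradiction shows that $H\ge\alpha_2(d)$ on $N$.

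*Lipschitz continuity.* Let $C\subset N$ be compact and $y_*=\min_C\alpha_2(d)$, so that $J\ge y_*$ for $\xi\in C$. Choose $T$ with $P_T(c)\le y_*$. Then $J(\xi,u,T)\le J(\xi,u,t)$ for $t>T$, so only $t\le T$ matters.

Since $H\le c$, we may also require the last entry of $J$ to be at most $2c$. This bounds $u$ on $[0,t]$ independently of $\xi$. By Theorem 2 and Gronwall's inequality, the remaining solutions are uniformly Lipschitz in $\xi\in C$. Finally, replacing $\omega$ by the locally Lipschitz function $\max\{\omega,y_*\}$ does not change $J$ for $\xi\in C$. Hence $H$ is Lipschitz on $C$.

*Growth.* Let $H$ be differentiable at $\xi$, and let $v\in\mathcal U$ satisfy $\|v\|<\chi(H(\xi))$. Apply $v$ for a time $\tau$ so short that the solution stays in $N$, and continue with an arbitrary input. The semigroup property gives

$$H(\xi)\le\max\big\{\chi^{-1}(\|v\|),\,P_\tau(H(x(\tau)))\big\}.$$

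The first entry is smaller than $H(\xi)$, so

$$H(\xi)\le P_\tau(H(x(\tau)))=H(x(\tau))-\tau\alpha(H(\xi))+o(\tau).$$

Thus $\nabla H(\xi)F(\xi,v)\ge\alpha(H(\xi))$. Scaling $v$ and passing to the limit extends this to $\|v\|\le\chi(H(\xi))$.

*Smoothing.* Apply Lemma 1 to $H$ with

$$\Theta(\xi,y,p)=\min\{pF(\xi,v):v\in\mathcal U,\ \|v\|\le\chi(|y|)\}-\alpha(|y|)$$

and $\eta=\min\{\epsilon H/3,\ \epsilon\alpha(H/2)\}$. Truncation shows that $\Theta$ is continuous. The resulting function, extended by $0$ on $\overline{\mathcal D}$, has the stated properties. ∎

When $\mathcal X^+$ is bounded, the dissipation form gives the same accuracy. Rescaling a Lyapunov function is a classical device [17]. We choose the rescaling so that the gain is kept.

**Proposition 3.** *Let $\mathcal X^+$ be bounded, let $h$ satisfy (5)–(6), and let $\theta\in(0,1)$. There are $\Psi,\tilde\alpha,\gamma\in\mathcal K_\infty$ such that $\tilde h=\Psi\circ h$ is $C^1$, satisfies (7) with $(\tilde\alpha,\gamma)$, and*

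$$\tilde\alpha\circ\Psi=\Psi'\alpha,\qquad\gamma\circ\chi\le\theta\,\tilde\alpha\circ\Psi.\tag{10}$$

*Consequently, (8) and Proposition 1 applied to $\tilde h$ give (9) with the same $\alpha_1,\alpha_2,\chi,c$ as for $h$, and with rate $(1-\theta)\alpha$.*

*Proof.* The sets $\{\xi\in\mathcal X:h(\xi)\ge y\}$, $y>0$, are compact. So there is a continuous nonincreasing $L:(0,\infty)\to(0,\infty)$ with $L(h)\ge\|\nabla h\|(1+\|g\|)$ on $\mathcal X^+$. Truncating $v$ at level $\chi(h)$ gives

$$\nabla h\,F(\xi,v)\ge\alpha(h)-L(h)\big(\|v\|-\chi(h)\big)_+.\tag{11}$$

For $r>0$ define

$$b(r)=\min\Big\{\frac r2,\ \theta\,\frac{\alpha(\chi^{-1}(r))}{L(\chi^{-1}(r))}\Big\},\qquad \zeta(r)=\inf_{s>0}\{b(s)+|r-s|\},\qquad\gamma(r)=\exp\int_1^r\frac{ds}{\zeta(s)}.$$

The function $b$ is positive and nondecreasing. Hence $\zeta$ is $1$-Lipschitz and $0<\zeta\le b$. It follows that $\gamma(r)\le r^2$ for $r\le1$ and $\gamma(r)\ge r^2$ for $r\ge1$, so $\gamma\in\mathcal K_\infty$. The derivative $\gamma'=\gamma/\zeta$ is locally Lipschitz, with $\gamma''=\gamma(1-\zeta')/\zeta^2\ge0$ a.e. Thus $\gamma$ is convex and $\gamma'(0+)=0$.

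Let $\Psi(0)=0$ and $\Psi'(y)=\gamma'(\chi(y))/L(y)$, which is positive and nondecreasing. Define $\tilde\alpha$ by the first relation in (10). The second follows from $\gamma=\gamma'\zeta\le\gamma'b$, and it shows that $\tilde\alpha$ is unbounded.

Multiply (11) by $\Psi'(h)$ and use the convexity inequality $\gamma'(s)(r-s)_+\le\gamma(r)$. This gives (7). Since $\|\nabla\tilde h\|\le\gamma'(\chi(h))\to0$ as $d\to0$, the function $\tilde h$ is also $C^1$ at points of $\overline{\mathcal D}$.

For the last assertion, $\Psi$ maps solutions of $\dot y=(1-\theta)\alpha(y)$ to solutions of $\dot y=(1-\theta)\tilde\alpha(y)$. By (10), the gain that (8) assigns to the level $\Psi(y)$ is at least $\chi(y)$. ∎

So far, the initial state has entered the converse only through its distance to $\mathcal D$. We now allow a different disturbance bound at each state, and ask for a certificate with no loss.

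**Definition 3.** A solution *escapes with clearance* $s_0\ge0$ if there is $\tau$ such that $x(\tau)\notin\mathcal X$ and $d(x(t))>s_0$ on $[0,\tau]$. It *escapes* if this holds with $s_0=0$. The *disturbance margin* at $\xi\in\mathcal X^+$ is

$$R(\xi)=\sup\{r\ge0:\text{ every solution with }x_0=\xi,\ \|u\|_\infty\le r\text{ escapes}\}.$$

Escape is required here because both (1) and (7) force the state to move away from $\mathcal D$.

**Proposition 4 (main result).** *Let $\mathcal X^+$ be bounded and $\lambda>0$. Let $\rho:\mathcal X\to[0,\infty)$ be continuous and vanish exactly on $\overline{\mathcal D}$. Let $\nu:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, where $\nu\equiv0$ is allowed. The following are equivalent.*

*(a) Every solution with $x_0\in\mathcal X^+$ and $\|u\|_\infty\le\rho(x_0)$ escapes with clearance $\nu(\rho(x_0))$.*

*(b) There is a barrier function in dissipation form (7) such that, as subsets of $\mathcal X$,*

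$$\{\rho\ge r\}\ \subset\ \{\alpha(h)>\gamma(r)\}\ \subset\ \{d>\nu(r)\}\qquad\text{for every }r>0.\tag{12}$$

*(c) Statement (b) holds with $h\in C^\infty(\mathbb R^n)$, $\alpha(s)=\lambda s$, $\gamma$ convex, and $\gamma(\rho)\le\lambda h/2$ on $\mathcal X$.*

The same $\rho$, $\nu$ and $\mathcal X$ appear in all three statements. The function in (c) also certifies safety after any later return to $\mathcal X$. Indeed, let $0<r\le\min\{\rho(x_0),\min_{\partial\mathcal X}\rho\}$. Proposition 1, with $\theta=1/2$ in (8) and $c=2\gamma(r)/\lambda$, shows that inputs bounded by $r$ keep the state away from $\overline{\mathcal D}$ for all time.

The proof builds one function for each amplitude and adds them. For a single amplitude we use a value function that combines a storage function [18] with a reach–avoid cost [19]. Minimal disturbance effort is also used as a safety certificate in [20].

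**Lemma 2.** *Let $\mathcal X^+$ be bounded, $C\subset\mathcal X^+$ nonempty and compact, $a,s_0\ge0$ and $\lambda>0$. Suppose that every solution with $x_0\in C$ and $\|u\|_\infty\le a$ escapes with clearance $s_0$. Then there are $\epsilon,M>0$ and a smooth, compactly supported $W\ge0$ such that*

* *$W\ge1$ on $\{\xi\in\mathcal X:|\xi|_C\le\epsilon\}$;*
* *$W=0$ on $\{d\le s_0+\epsilon\}$;*
* *$\nabla W(\xi)F(\xi,v)\ge\lambda W(\xi)-M(\|v\|-a-\epsilon)_+^2$ for all $\xi\in\mathcal X$ and $v\in\mathcal U$.*

*Proof.* Multiply $f$ and $g$ by a smooth, compactly supported function equal to $1$ within distance $1$ of $\mathcal X^+$. The hypothesis is unchanged, since an escaping solution can be stopped before its distance to $\mathcal X$ exceeds $1$. The conclusion is unchanged, since $W$ vanishes near $\overline{\mathcal D}$. So we may assume that $f,g$ are bounded and globally Lipschitz.

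*Step 1: uniform escape.* We claim that some $\epsilon>0$ has the following property. If

$$|x_0|_C\le\epsilon\quad\text{and}\quad\int_0^{1/\epsilon}(\|u\|-a-\epsilon)_+^2\,dt\le\epsilon^2,$$

then there is $\tau\le1/\epsilon$ with $|x(\tau)|_{\mathcal X}\ge2\epsilon$ and $d(x(t))\ge s_0+2\epsilon$ on $[0,\tau]$.

Otherwise, take a violating pair $(x_j,u_j)$ for each $\epsilon=1/j$. Let $\bar u_j$ be the truncation of $u_j$ at level $a$. Then $u_j-\bar u_j\to0$ in $L^2$ on bounded intervals. Along a subsequence, $x_j(0)\to\xi\in C$ and $\bar u_j\to u$ weakly-* in $L^\infty$. By convexity, $u$ takes values in $\mathcal U$ and $\|u\|_\infty\le a$. Let $x$ be the solution for $(\xi,u)$.

The functions $t\mapsto\int_0^tg(x)(\bar u_j-u)$ are uniformly Lipschitz and tend to zero pointwise. Hence $\int_0^tg(x)(u_j-u)\to0$ uniformly on bounded intervals. The $u_j$ are bounded in $L^1$ on such intervals, so Gronwall's inequality gives $x_j\to x$ uniformly there. The solution $x$ escapes with clearance $s_0$ at some time $\tau$. The same $\tau$ then works for $x_j$ when $j$ is large, a contradiction.

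*Step 2: a Lipschitz function.* Put

$$T=1/\epsilon,\qquad b=e^{-\lambda T},\qquad N=\{|\xi|_{\mathcal X}<\epsilon\},\qquad\ell(v)=\epsilon^{-2}(\|v\|-a-\epsilon)_+^2 .$$

Choose Lipschitz functions $\omega,q:\mathbb R^n\to[0,1]$ as follows. Let $\omega=0$ on $\{d\le s_0+\epsilon\}$ and $\omega=1$ on $\{d\ge s_0+2\epsilon\}$. Let $q=0$ on $N$ and $q=1$ on $\{|\xi|_{\mathcal X}\ge2\epsilon\}$.

Take $T_1>0$ so large that $\eta=e^{-\lambda T_1}$ satisfies $(1+\lambda)\eta\le\lambda b/8$, and let $\pi(t)=\eta\min\{1,(t-T_1)_+\}$. Define

$$J(\xi,u,t)=\int_0^te^{-\lambda s}\ell(u(s))\,ds+\max_{s\le t}e^{-\lambda s}q(x(s))+e^{-\lambda t}\omega(x(t))+\pi(t)$$

and $w(\xi)=\inf_{u,\,t\ge0}J(\xi,u,t)$. Taking $t=0$ gives $0\le w\le q+\omega\le2$. In particular, $w=0$ on $N\cap\{d\le s_0+\epsilon\}$.

Next, $w(\xi)\ge b$ whenever $|\xi|_C\le\epsilon$. To see this, set $u=0$ after time $t$, which does not change $J$. If $\int_0^T\ell(u)>1$, the first term of $J$ is at least $b$. Otherwise Step 1 provides $\tau\le T$. The second term is then at least $b$ if $t\ge\tau$, and the third is at least $b$ if $t<\tau$.

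The penalty $\pi$ makes the horizon finite. For $t\ge T_1+1$ we have $J(\xi,u,T_1)\le J(\xi,u,t)$, because the first two terms are nondecreasing in time and $e^{-\lambda T_1}\omega\le\eta=\pi(t)$. We may therefore restrict the infimum to pairs $(u,t)$ with $t\le T_1+1$ and with first term at most $3$. This family does not depend on $\xi$, and $\int_0^t\|u\|$ is bounded on it. By Gronwall's inequality, $w$ is Lipschitz.

Now let $\xi\in N$ and $v\in\mathcal U$. Apply $v$ for a time $\tau$ so short that the solution stays in $N$, and continue with an arbitrary input. Since

$$\pi(t+\tau)\le\pi(t)+\eta\tau\le e^{-\lambda\tau}\pi(t)+(1+\lambda)\eta\tau,$$

we obtain $w(\xi)\le\tau\ell(v)+e^{-\lambda\tau}w(x(\tau))+\tau\lambda b/8$. At each point of $N$ where $w$ is differentiable, this gives

$$\nabla w\,F(\xi,v)\ge\lambda w-\ell(v)-\lambda b/8\qquad\text{for all }v\in\mathcal U.$$

*Step 3: smoothing and removal of the error.* The function

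$$\Theta(\xi,y,p)=\min_{v\in\mathcal U}\{pF(\xi,v)+\ell(v)\}-\lambda y+\lambda b/8$$

is concave in $p$. It is continuous because $\ell$ grows quadratically. Lemma 1 gives a smooth $\tilde w$ on $N$ with

$$|\tilde w-w|\le b/8,\qquad\nabla\tilde w\,F(\xi,v)\ge\lambda(\tilde w-b/4)-\ell(v).$$

Take a smooth convex $\Phi$ with bounded derivative, $\Phi=0$ on $(-\infty,b/4]$ and $\Phi(b/2)=1$. Convexity gives $\Phi'\ge0$ and $\Phi'(y)(y-b/4)\ge\Phi(y)$. Therefore $W=\Phi(\tilde w)$ satisfies

$$\nabla W\,F(\xi,v)\ge\lambda W-(\sup\Phi')\,\ell(v).$$

Also $W=0$ where $w=0$, and $W\ge1$ where $w\ge b$. Finally, multiply $W$ by a smooth cutoff that has compact support in $N$ and equals $1$ near the closure of $\mathcal X^+$. ∎

*Proof of Proposition 4.* Clearly (c) implies (b).

Assume (b). Let $x_0\in\mathcal X^+$, $r=\rho(x_0)$ and $\|u\|_\infty\le r$. By (12), $\alpha(h(x_0))>\gamma(r)$. By (7), $h(x(t))$ increases at rate at least $\alpha(h(x_0))-\gamma(r)$ while the solution remains in $\mathcal X$. Since $h$ is bounded on $\mathcal X$, the time $\tau_0=\inf\{t:x(t)\notin\mathcal X\}$ is finite. By (12), $d(x(t))>\nu(r)$ on $[0,\tau_0]$, and by continuity slightly beyond. This proves (a).

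Assume (a). Put $\bar r=\max\rho$ and $S_r=\{\xi\in\mathcal X:\rho(\xi)\ge r\}$. For $0<a\le\bar r$, the set $S_a$ is compact, and Lemma 2 applies with $C=S_a$ and $s_0=\nu(a)$. Let $\epsilon_a$ be the resulting constant. Since $S_a=\bigcap_{0<r<a}S_r$ and $\nu$ is continuous, there are $0<a^-<a<a^+$ with

$$S_{a^-}\subset\{|\xi|_{S_a}\le\epsilon_a\},\qquad a^+\le a+\epsilon_a,\qquad\nu(a^+)\le\nu(a)+\epsilon_a .$$

The intervals $(a^-,a^+)$ cover $(0,\bar r]$. Apply the Lebesgue number lemma on each interval $[2^{-j-1}\bar r,2^{-j}\bar r]$. This gives $\bar r=r_0>r_1>\cdots\to0$ and points $a_k$ with $[r_k,r_{k-1}]\subset(a_k^-,a_k^+)$ for $k\ge1$.

Let $W_k$ and $M_k$ be given by Lemma 2 for $a_k$, and put $\ell_k(r)=M_k(r-r_{k-1})_+^2$. Then

$$W_k\ge1\text{ on }S_{r_k},\qquad W_k=0\text{ on }\{d\le\nu(a_k^+)\},\qquad\nabla W_kF\ge\lambda W_k-\ell_k(\|v\|)\text{ on }\mathcal X\times\mathcal U.\tag{13}$$

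Since $a_k^+>r_{k-1}$, we can increase $M_k$ so that also

$$\ell_k(a_k^+)\ge\lambda\max W_k.\tag{14}$$

Choose $c_1,c_2,\ldots>0$ successively, so small that

$$c_j\big(M_j+\|W_j\|_{C^j}\big)\le2^{-j},\qquad c_j\ell_j(\bar r)\le2^{-j}\lambda c_k\quad\text{for all }k<j.$$

Define

$$h=\sum_{k\ge1}c_kW_k,\qquad\gamma=\sum_{k\ge1}c_k\ell_k .$$

Then $h$ is smooth, vanishes on $\overline{\mathcal D}$ and is positive on $\mathcal X^+$. By compactness it satisfies (5). The function $\gamma$ is convex, and it belongs to $\mathcal K_\infty$ because $r_k\to0$. Summing the inequalities in (13) gives (7) with $\alpha(s)=\lambda s$.

It remains to check (12). Let $\xi\in\mathcal X^+$, and choose $k$ with $r_k\le\rho(\xi)\le r_{k-1}$. Then $h(\xi)\ge c_k$, and $\ell_j(\rho(\xi))=0$ for $j\le k$. Hence

$$\gamma(\rho(\xi))\le\sum_{j>k}c_j\ell_j(\bar r)\le\frac{\lambda c_k}{2}\le\frac{\lambda h(\xi)}2 .$$

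This proves the last assertion of (c) and the first inclusion.

For the second inclusion, suppose that $d(\xi)\le\nu(r)$. If $W_k(\xi)>0$, then $\nu(a_k^+)<d(\xi)\le\nu(r)$, so $a_k^+<r$. By (14), $\lambda W_k(\xi)\le\ell_k(r)$. This inequality is trivial if $W_k(\xi)=0$. Summing over $k$ gives $\lambda h(\xi)\le\gamma(r)$, as required. ∎

In particular, the barrier conditions of Theorem 1 are necessary, and barrier functions determine the disturbance margin.

**Corollary 1.** *Let $\partial\mathcal D$ be bounded and $\lambda>0$, and consider only sets $\mathcal X$ with $\mathcal X^+$ bounded. The following are equivalent.*

*(i) System (2) is ISSf.*

*(ii) For some $\mathcal X$, every unforced solution starting in $\mathcal X^+$ escapes.*

*(iii) For some $\mathcal X$, conditions (3)–(4) hold with a smooth $B$.*

*Moreover, for every $\mathcal X$ as in (ii),*

$$R(\xi)=\sup_{h,\gamma}\ \gamma^{-1}(\lambda h(\xi)),\qquad\xi\in\mathcal X^+,\tag{15}$$

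*where the supremum is over all smooth $h$ and all $\gamma\in\mathcal K_\infty$ that satisfy (5) and (7) with $\alpha(s)=\lambda s$.*

*Proof.* Proposition 1 gives (iii)⇒(i). For (i)⇒(ii), take $u=0$ in (1) and $\mathcal X=\{d\le\kappa\}$ with $\sigma(\kappa)<\delta$.

Assume (ii). In the setting of Lemma 2, a solution with $x_0\in\mathcal X$, $|x_0|_C\le\epsilon$ and $\|u\|_\infty\le a+\epsilon$ escapes, because $W$ grows exponentially along it while it stays in $\mathcal X$. Take $a=s_0=0$ and $C=\{\xi\in\mathcal X:d(\xi)\ge s\}$ with $s>0$. This shows that $R$ has a positive lower bound on each such set. Hence there is $\beta\in\mathcal K$ with $\beta(d)<R$ on $\mathcal X^+$.

Apply Proposition 4 with $\rho=\beta(d)$ and $\nu=0$. Add to the function $h$ constructed there a smooth nonnegative function that vanishes exactly on $\mathcal X$ and tends to infinity with $d$. This changes neither $h$ nor $\nabla h$ on $\mathcal X$. Since the sets $\{0<d\le s\}$ are bounded, $B=-h$ now satisfies (3). It satisfies (4) with $\alpha_3=\lambda\alpha_2$ and $\alpha_4=\gamma$. This proves (iii).

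In (15), the inequality "$\ge$" follows from the argument for (b)⇒(a). For the reverse inequality, let $0<r<R(\xi)$. By Lemma 2 with $C=\{\xi\}$, solutions with $\|u\|_\infty\le r$ escape from all points of $\mathcal X$ within some distance $\epsilon<d(\xi)$ of $\xi$. Thus (a) holds with $\nu=0$ and

$$\rho(\xi')=\max\big\{\beta(d(\xi')),\ r\,(1-\|\xi'-\xi\|/\epsilon)_+\big\}.$$

Proposition 4 gives $h$ and $\gamma$ with $\gamma^{-1}(\lambda h(\xi))>r$. ∎

## 4 Examples

**A mobile robot.** We use the model and geometry of [1] with a different controller. Let $\dot x=k(x)+u$ with $\mathcal U=\mathbb R^2$. Let $\mathcal D$ be the open disc of radius $2$ about $x_c=(4,6)$, and let $\mathcal X$ be the closed concentric disc of radius $3$. Write $e(x)=(x-x_c)/\|x-x_c\|$. Take a globally Lipschitz $k$ with $k=d\,e$ on $\mathcal X^+$. There $\dot d=d+e^{\top}u$, so $R=d$.

Fix $\lambda\in(0,1)$ and $p>1$, and put $b=(p-\lambda)/(p-1)>1$. By Young's inequality, $h=b^{p-1}d^p$ satisfies

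$$\dot h\ge ph-p(bd)^{p-1}\|u\|\ge ph-(p-1)bh-\|u\|^p=\lambda h-\|u\|^p .$$

It certifies the fraction $\lambda^{1/p}b^{1-1/p}$ of the true margin.

No barrier with this $\lambda$ and $\gamma(r)=r^p$ does better. The input $u=-b\,d\,e$ gives $d(x(t))=d(x_0)\exp((1-b)t)$ and keeps the state in $\mathcal X^+$. Integrating (7) along this solution gives

$$h(x_0)\le\int_0^\infty\exp(-\lambda t)\|u(t)\|^p\,dt=b^{p-1}d(x_0)^p .$$

The fraction is less than $1$ by the weighted arithmetic–geometric mean inequality, and it tends to $1$ as $p\to\infty$. For $\lambda=1/4$ it is about $0.66$, $0.94$ and $0.99$ at $p=2$, $10$ and $100$. This illustrates (15). It also shows that, although $\lambda$ can be prescribed in Proposition 4, $\gamma$ cannot be prescribed as well.

**An unbounded unsafe set.** Let $\mathcal U=\mathbb R$, $\mathcal D=\{x_1>1\}$ and

$$\dot x_1=(1+x_2^2)(u-x_1),\qquad\dot x_2=-x_2 .$$

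Take $\mathcal X=\{x_1\ge1/2\}$ and $h=d=(1-x_1)_+$. On $\mathcal X^+$, the condition $|v|\le h/2$ gives $\dot h\ge1/4\ge h/2$. By Proposition 1, the system is ISSf.

Now start at $x_1(0)=1-\kappa$ and apply $u=2$. The solution reaches $\overline{\mathcal D}$ at a time $\tau$ that tends to $0$ as $x_2(0)\to\infty$. A barrier in dissipation form on a set containing $\{d\le\kappa\}$ would force $\alpha_2(\kappa)\le\gamma(2)\tau$, so none exists. Thus the boundedness assumption cannot be dropped from Propositions 3 and 4 or Corollary 1. A similar gap between the two forms is known for time-varying ISS [21].

## 5 Conclusion

For forward complete, locally Lipschitz, input-affine systems, ISSf in the sense of Definition 1 is equivalent to the existence of a barrier function in implication form, with no stability assumption. When the unsafe set has bounded boundary, the dissipation inequality of [1] is also necessary, and smooth barrier functions of any prescribed exponential rate determine the disturbance margin exactly. The constructions use value functions and do not bound the complexity of the resulting barrier.
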